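# The Mean-Square Stabilization Threshold of a Binary Sensor under Adaptive Data Tampering, for Plants with One Unstable Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how unstable a plant may be if it is to be stabilized through one fixed binary sensor whose output is tampered with. The attacker observes the state and the whole past, and chooses its flipping probabilities anew at every step, subject only to upper bounds $p,q$ with $p+q<1$. The plant is a known controllable linear system of relative degree one with a single, observable unstable pole $a>1$. Its disturbances have bounded fourth moments. We give a closed-form number $a^*(p,q)$ such that, for $a<a^*$, one randomized controller keeps the state bounded in mean square against every such attack. It needs no encoder, inserted bits or protected side channel. For $a>a^*$ and a continuously distributed initial state, constant flipping probabilities defeat every controller, even with an arbitrary encoder. The case $a=a^*$ is not decided. When the disturbances have bounded moments of all orders, we also find the threshold for every moment of order at most one, and for every moment under one-sided tampering.

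## 1 Introduction

Many cyber–physical systems are monitored by sensors that only report whether a signal exceeds a threshold [4]. When these bits cross an unprotected network, an attacker can flip them. Guo, Pei, Xue, Zhao and Zhang [1] model such tampering by two constant probabilities $(p,q)$. They develop recursive identification and adaptive tracking for FIR systems, and estimate unknown probabilities from inserted test bits. Distributed and differentially private versions appear in [2, 3].

That theory leaves two questions open. First, an FIR plant is stable, so tampering only slows learning whenever $p+q\ne1$. For an unstable plant, slow learning destroys stability, and one wants to know how much tampering the loop survives. Second, an attacker need not keep $(p,q)$ constant, or treat test bits as it treats data.

Stabilization over noiseless finite-rate links is well understood [5, 6]. For memoryless noisy links, Sahai and Mitter [7] reduced the problem to the anytime capacity. Sahai [8] bounded that capacity for symmetric channels by means of Gallager's function $E_0$. He attained the bound for erasure channels, and when some bits can be sent without error [8, 9]. For links that flip bits, sufficient conditions are given in [10, 11]. These works assume a fixed channel law and a sensor-side encoder that the designer may choose. For threshold observations, Burnashev and Zigangirov [13] modified Horstein's bisection [12] to locate a static point to a prescribed resolution. Their bound also holds when the error probabilities are only bounded [14]. It involves $E_0(1)$, whereas mean-square stabilization requires $E_0(2)$, at all resolutions at once.

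The contributions of this paper are as follows.

- For a known plant with one unstable pole $a>1$, under Assumptions A1 and A2 below, the critical pole for mean-square stabilization is
$$
a^*(p,q)=\frac{\big[(1-p)^{1/3}-q^{1/3}\big]^{3/2}+\big[(1-q)^{1/3}-p^{1/3}\big]^{3/2}}{\big[((1-p)(1-q))^{1/3}-(pq)^{1/3}\big]^{3/2}} .
$$
The same value applies to a fixed sensor facing a fully informed adaptive attacker and to the best encoder facing independent flips. To our knowledge, the published literature does not settle even the latter case.

- If the disturbances have bounded moments of all orders, the corresponding threshold is obtained for every moment of order $\eta\le1$. It is obtained for every $\eta>0$ when tampering is one-sided, as in the under-reporting of emissions discussed in [1].

- The proofs rest on a recursive search algorithm. It follows polynomially many functionals of the posterior, at several scales, and finds a single threshold that contracts their soft maximum.

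Section 2 gives the model and the main results. Section 3 presents the search algorithm, for known and then for unknown attack strategies. Section 4 builds the controller, Section 5 evaluates the threshold, and Section 6 concludes. Two longer proofs are in the appendices.

**Notation.** For a function $f\ge0$ and a set $G\subset\mathbb R$, $f(G)=\int_Gf$ and $|G|$ is the length of $G$. The relative entropy is $D(\cdot\|\cdot)$. For a vector $r=(r(0),r(1))$, $\operatorname{odds}(r)=r(1)/r(0)$.

## 2 Model Formulation and Stabilizability

### 2.1 Model Description Under Adaptive Tampering

Consider the system
$$
x_{k+1}=Ax_k+bu_k+w_{k+1},\qquad y_k=c^Tx_k,\qquad s_k^0=I_{[y_k\le C]}, \tag{1}
$$
with $x_k\in\mathbb R^d$, scalar input $u_k$, and known $A,b,c,C$. The controller receives a bit $s_k$ in place of $s_k^0$. It chooses $u_k$ from the received bits and from random numbers, each of which is independent of the past when it is drawn.

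Let $\mathcal F_k$ describe everything that precedes the delivery of $s_k$, including $x_k$ and the random numbers drawn so far. Fix $p,q\ge0$ with $p+q<1$. An attack is *admissible* if
$$
\Pr\{s_k\ne s_k^0\mid\mathcal F_k\}\le p\,s_k^0+q\,(1-s_k^0)\qquad\text{for all }k. \tag{2}
$$
The *constant attack* flips independently, with equality in (2). This is the model of [1].

**Assumption A1.** $A$ has a simple eigenvalue $a>1$, with an eigenvector $\mathbf e$ satisfying $c^T\mathbf e=1$. Its other eigenvalues lie in the open unit disc. The pair $(A,b)$ is controllable, and $c^Tb\ne0$.

**Assumption A2($\gamma$).** $\mathbb E\|x_0\|^\gamma<\infty$ and $\sup_k\mathbb E\|w_k\|^\gamma<\infty$.

**Control Objective.** A controller is *$\eta$-stabilizing* if $\sup_k\mathbb E\|x_k\|^\eta<\infty$ under every admissible attack.

**Remark 1.** The disturbances need not be independent, and their law need not be known. An attacker who flips less often is not obviously weaker. By flipping selectively it can bias the data, and the controller cannot undo a bias that it does not know.

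### 2.2 Stabilizability Analysis

Let $W_-=(p,1-p)$ and $W_+=(1-q,q)$. Under the constant attack, these are the laws of $s_k$ when $y_k\le C$ and when $y_k>C$. For $\eta>0$ put $\beta=1/(1+\eta)$ and
$$
\lambda=\lambda_\eta=\min_{0\le\pi\le1}\sum_{s=0,1}\big(\pi W_-(s)^\beta+(1-\pi)W_+(s)^\beta\big)^{1/\beta},\qquad E_0=-\log\lambda. \tag{3}
$$
Thus $E_0$ is Gallager's function [21]. The sum equals $1$ at $\pi=0,1$ and is smaller in between, so the minimizer is interior. Hence $\lambda^\beta$ is the $\ell^{1/\beta}$-distance from the origin to the line through $W_-^\beta$ and $W_+^\beta$. Computing this distance with the dual norm gives $\lambda_2=a^*(p,q)^{-2}$.

The following necessary condition is essentially known; see [8, 15, 16].

**Proposition 1.** *Assume A1. Suppose that the unstable coordinate $z_0$ of $x_0$ has a density and is independent of the stable part of $x_0$, the disturbances and the random numbers. If $a^\eta\lambda_\eta>1$, then $\mathbb E\|x_k\|^\eta\to\infty$ under the constant attack, for every controller. This remains true if $s_k^0$ is any binary function of the past.*

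*Proof.* Fix all randomness except $z_0$ and the flips. The unstable coordinate of $x_k$ is then $z_k=a^k(z_0-\hat z_{\mathbf s})$, where $\mathbf s=(s_1,\dots,s_k)$. Take a nonzero, bounded, compactly supported $f\ge0$ below the density of $z_0$. Put $f_{\mathbf s}(z)=f(z)\Pr\{\mathbf s\mid z_0=z\}$ and $\Psi(f)=(\int f^\beta)^{1/\beta}$.

By (3), the two extensions of $\mathbf s$ satisfy $\Psi(f_{\mathbf s0})+\Psi(f_{\mathbf s1})\ge\lambda\Psi(f_{\mathbf s})$. Hence $\sum_{\mathbf s}\Psi(f_{\mathbf s})\ge\lambda^k\Psi(f)$. With $t(z)=|z-\hat z_{\mathbf s}|+a^{-k}$, Hölder's inequality gives
$$
\Psi(f_{\mathbf s})\le\int f_{\mathbf s}t^\eta\cdot\Big(\int_{\operatorname{supp}f}t^{-1}\Big)^\eta=O(k^\eta)\int f_{\mathbf s}t^\eta .
$$
So $\mathbb E(|z_k|+1)^\eta$ is at least a positive constant times $(a^\eta\lambda)^k/k^\eta$. ∎

The main results show that this condition is sharp.

**Theorem 2 (Mean square).** *Assume A1 and A2(4). If $a<a^*(p,q)$, there is a $2$-stabilizing controller.*

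**Theorem 3 (Other moments).** *Assume A1, and A2($\gamma$) for every $\gamma$. Suppose that $\eta\le1$ or $pq=0$. If $a^\eta\lambda_\eta<1$, there is an $\eta$-stabilizing controller.*

**Remark 2.** The ratio $E_0/\eta$ is at most the Shannon capacity of $(W_-,W_+)$, and tends to it as $\eta\to0$ [21]. Under the hypotheses above, that capacity is therefore the critical value of $\log a$ for keeping some moment bounded.

## 3 Recursive Search Algorithm

The input can place the sensor threshold anywhere relative to the unknown part of the state. We therefore first study a search problem.

Let $\pi$ attain the minimum in (3), and set
$$
Q(s)=\lambda^{-1}\big(\pi W_-(s)^\beta+(1-\pi)W_+(s)^\beta\big)^{1/\beta},\qquad D_\pm=D(Q\|W_\pm)\in(0,\infty].
$$
Then $q<Q(1)<1-p$, and stationarity in $\pi$ gives
$$
\sum_sQ(s)^{1-\beta}W_\pm(s)^\beta=\lambda^\beta. \tag{4}
$$

**Lemma 4.** *Suppose that $\eta=2$, $\eta\le1$ or $pq=0$. There are $e_1,e_3>0$ and $e_2\ge0$ with sum $1$ such that, with $\sigma_-=e_1+e_2$ and $\sigma_+=e_2+e_3$:*

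*(E1) $\sigma_\pm D_\pm\ge E_0$ and $e_1e_3\ge e_2^2$.*

*(E2) If $e_2>0$, then $\sigma_\pm\ge\beta$, $\sum_sW_-^{e_1}W_+^{\sigma_+}\le\lambda$ and $\sum_sW_-^{\sigma_-}W_+^{e_3}\le\lambda$.*

*For $\eta=2$ one can take $\sigma_\pm>1/2$.*

The proof is in Appendix A. The inequality $e_1e_3\ge e_2^2$ is equivalent to
$$
e_1/\sigma_-+e_3/\sigma_+\ge1. \tag{5}
$$

Put $\gamma_\pm=\eta/\sigma_\pm>\eta$ and $\gamma=\max\gamma_\pm$. Let $\gamma(x)=\gamma_+$ for $x\ge0$ and $\gamma(x)=\gamma_-$ for $x<0$. The loss for an error $x$ and an announced accuracy $S>0$ is
$$
V(x,S)=S^\eta+S^{\eta-\gamma(x)}|x|^{\gamma(x)} .
$$
It is homogeneous of degree $\eta$, and it satisfies
$$
V(x,S)\ge\max(|x|,S)^\eta,\qquad V(x+x',S)\le2^\gamma\big(V(x,S)+V(x',S)\big). \tag{6}
$$

**The search game.** The attacker draws a target $T$ from a density $g\le1$ on $\mathcal X=[-2R,2R]$. The searcher asks $n$ successive questions "is $T\le\tau_j$?". Given $T$, the history and $\tau_j$, a true answer $1$ is flipped with probability at most $p$, and a true answer $0$ with probability at most $q$. The searcher then outputs $(\hat x,\hat S)$ and pays
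$$
\mathbb E\big[V(T-\hat x,\hat S)/V(T,1)\big].
$$
An *attack strategy* consists of $g$ and all the flipping probabilities.

### 3.1 The Attack Strategy is Known

#### 3.1.1 Motivation and Algorithm

Suppose that the answers were drawn from $Q$. We construct functionals of the posterior whose logarithms, relative to $Q$, would drift down at rate $E_0$ wherever the threshold is placed. We then choose the threshold so that a soft maximum of these functionals is divided between the two answers in the proportions $Q$. This turns the drift into a contraction.

Soft maxima are a standard tool in sequential prediction [18]. The use of a power of the posterior goes back to [13], and the importance of three competing hypotheses to [17].

**Parameters.** Fix small $\epsilon,\delta,\theta>0$ and a large integer $m$, all independent of $n$. Let $M$ be an odd integer with $M\sim e^{\epsilon n}$, and let $R=M^m/4$.

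The *scales* are $\ell=M^i$ with $|i|\le m$. At scale $\ell$, divide $\mathcal X$ into half-open *cells* of length $\ell$. These grids are nested, and each has a cell centred at $0$.

Write $X\ll Y$ if $\log X=o(\log Y)$ as $n\to\infty$. Choose numbers $h,H_\ell,\Gamma_\ell$ with
$$
n\ll h\ll H_\ell\ll\Gamma_\ell\ll M,\qquad \Gamma_L\ll H_\ell\quad\text{for }L>\ell .
$$
Numbers of the form $\exp(n^t)$ with $0<t<1$ will do.

**Cells and gaps.** The algorithm keeps a positive function $f$ on $\mathcal X$. A cell is *marked* if it contains $0$ or a past threshold. The past thresholds and the endpoints of marked cells cut $\mathcal X$ into *atoms*. A *gap* is an interval that is a union of atoms. For a cell or atom $I$, and for a gap $G$, put
$$
[I]=|I|^\eta f(I),\qquad\langle G\rangle=\Big(\sum_{\text{atoms }I\subset G}[I]^\beta\Big)^{1/\beta}.
$$
Since $[I]^\beta=|I|^{1-\beta}f(I)^\beta$, Hölder's inequality shows that cutting atoms can only decrease $\langle G\rangle$. An unmarked cell lies inside one atom. Hence
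$$
\ell^\eta f(F)\le\langle G\rangle\quad\text{if $F\subset G$ is a union of unmarked cells of scale }\ell. \tag{7}
$$

Let $I^-$ and $I^+$ be the parts of $\mathcal X$ to the left and right of $I$. A *right neighbour* of a marked cell $I$ is either the number $\langle I^+\rangle$ or a number $[K]$, where $K\subset I^+$ is marked and has the scale of $I$. Left neighbours are defined likewise.

**Functionals.** Each functional is a constant times $X_1^{e_1}X_2^{e_2}X_3^{e_3}$. Its three *slots* hold cells or gaps, ordered from left to right, and the *factor* $X_i$ is the value $[\cdot]$ or $\langle\cdot\rangle$ of slot $i$. Factors with exponent zero are ignored, and functionals that vanish are omitted. There are three kinds.

1. *Triples.* Place $i\in\{0,1,2,3\}$ distinct marked cells of one scale in distinct slots, in left-to-right order. Each remaining slot holds the gap between the nearest occupied slots, or the ends of $\mathcal X$. The constant is $h^{-i}$. For $i=0$ the functional is $\langle\mathcal X\rangle$.

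2. *Pairs.* For marked cells $I<J$ of scale $\ell$, the functional is $\Gamma_\ell^{-1}\phi([I],[J])$, where
$$\phi(X,Y)=X^{e_1}\min(X,Y)^{e_2}Y^{e_3}.$$
The cell of smaller mass is called *light* and also occupies slot 2. Ties are broken arbitrarily.

3. *Bridges.* Let $I<J$ be marked cells of scale $\ell$ inside a cell $N$ of scale $L>\ell$, and let $Y$ be a right neighbour of $N$. With $\nu=e_2/\sigma_+$, put
$$
B=\big([I]^{e_1}[J]^{\sigma_+}\big)^{\nu}\Big(\big(L^\eta f(I)\big)^{e_1}Y^{\sigma_+}\Big)^{1-\nu}.
$$
This is a constant times $[I]^{e_1}[J]^{e_2}Y^{e_3}$. The functional is $B/H_\ell$ if $Y$ comes from the gap, and $B/(hH_\ell)$ if it comes from a cell. The mirror images, built on left neighbours, are also included.

There are $O(n^3)$ functionals $P$. The potential is
$$
U=\Big(\sum_PP^\theta\Big)^{1/\theta},
$$
and $P$ is called *active* if $P\ge U/h$.

**Multipliers.** After an answer $s$, the algorithm multiplies $f(x)$ by $\delta$ plus the conditional probability of $s$ given $T=x$. As a vector indexed by $s$, this multiplier belongs to
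$$
\mathcal W_-=\{(p'+\delta,1-p'+\delta):0\le p'\le p\}\quad\text{or}\quad\mathcal W_+=\{(1-q'+\delta,q'+\delta):0\le q'\le q\},
$$
according as $x\le\tau$ or $x>\tau$.

The *left share* $\alpha$ of a cell is the fraction of its mass to the left of $\tau$. The left share of a gap is the fraction of $\sum[I]^\beta$ that comes from atoms to the left of $\tau$, after cutting at $\tau$. In both cases $\alpha$ is continuous and nondecreasing in $\tau$. By concavity, an update multiplies the factor by at most
$$
r(s)=\big(\alpha w_-(s)^\varrho+(1-\alpha)w_+(s)^\varrho\big)^{1/\varrho}\qquad\text{for some }w_\pm\in\mathcal W_\pm, \tag{8}
$$
where $\varrho=1$ for cells and $\varrho=\beta$ for gaps. Define the *drift* of $r$ by $\mathsf d(r)=\sum_sQ(s)\log(r(s)/Q(s))$.

**Lemma 5.** *(a) For given $\varrho$ and $\alpha$, a unique vector $r^*$ of the form (8) maximizes the drift. It is continuous in $\alpha$, and $\operatorname{odds}(r^*)$ is nondecreasing in $\alpha$.*

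*(b) Give finitely many factors weights $\omega_j\ge0$ with sum $1$. Suppose that $\rho^*=\prod_j(r_j^*)^{\omega_j}$ has the same odds as $Q$. Then, for all $r_j$ of the form (8),*
$$
\sum_s\prod_jr_j(s)^{\omega_j}\le\exp\sum_j\omega_j\mathsf d(r_j^*).
$$
*If the odds agree up to a factor $1+o(1)$, the bound holds up to a factor $1+o(1)$.*

*(c) As $\delta\to0$, the upper limit of $\sup_\alpha\mathsf d(r^*)$ is at most $-E_0$ for $\varrho=\beta$ and at most $0$ for $\varrho=1$. The upper limit of $\mathsf d(r^*)$ is at most $-D_-$ for $\alpha=1$ and at most $-D_+$ for $\alpha=0$.*

*Proof.* (a) Each $r(s)$ is concave in $(w_-,w_+)$, and the logarithm is strictly concave. This gives uniqueness, and compactness then gives continuity.

By first-order optimality, the optimal $w_\pm$ may be taken to maximize $\sum_sQ(s)r^*(s)^{-\varrho}w(s)^\varrho$ over $\mathcal W_\pm$. Suppose that increasing $\alpha$ strictly lowered $\operatorname{odds}(r^*)$. This objective would then give more relative weight to $s=1$, so neither $w_-(1)$ nor $w_+(1)$ would decrease. Since $w_-(1)>w_+(1)$, (8) shows that the odds could not have decreased, a contradiction.

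(b) Differentiate the drift along the segment from the optimal $(w_-,w_+)$ to any other choice. By concavity of $r$, this gives $\sum_sQ(s)r_j(s)/r_j^*(s)\le1$. The hypothesis says that $\rho^*=e^{\mathsf d(\rho^*)}Q$, or that this holds up to $1+o(1)$. Now apply the inequality of weighted means to $\prod_j(r_j/r_j^*)^{\omega_j}$.

(c) Jensen's inequality gives
$$\varrho\,\mathsf d(r)\le\log\max_{w\in\mathcal W_-\cup\mathcal W_+}\sum_sQ(s)^{1-\varrho}w(s)^\varrho .$$
For probability vectors $w$, both this sum and $-D(Q\|w)$ are nonincreasing as $w$ moves away from $Q$. At $\delta=0$, their maxima over $\mathcal W_\pm$ are therefore attained at $W_\pm$. Use (4) and compactness. ∎

Give the factor in slot $i$ of an active functional $P$ the weight $e_iP^\theta/\sum_{P'\text{ active}}P'^\theta$, and form $\rho^*$ as in Lemma 5(b). Its odds are continuous and nondecreasing in $\tau$. For small $\delta$, they are below $\operatorname{odds}(Q)$ at the left end of $\mathcal X$ and above it at the right end. So there is a *balanced point* $\tau^*$ at which they equal $\operatorname{odds}(Q)$.

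> **Algorithm 1 (search under a known attack strategy).**
>
> *Initialization.* Let $f$ be $g/V(\cdot,1)$ plus a positive constant, chosen so that $\int f(x)V(x,1)\,dx\le2$.
>
> *For $j=1,\dots,n$:*
> 1. Find a balanced point $\tau^*$.
> 2. If $e_2>0$ and $\tau^*$ is interior to the light cell of an active pair, let $\tau_j$ be the endpoint of that cell which faces the other cell of the pair. Otherwise let $\tau_j=\tau^*$.
> 3. Ask at $\tau_j$, and update $f$, the marks and the atoms.
>
> *Output.* A median $\hat x$ of $f$, and $\hat S=\big(MU/f(\mathcal X)+M^{-m\eta}\big)^{1/\eta}$.

#### 3.1.2 Convergence Properties

**Theorem 6.** *Let $(\eta,p,q)$ be as in Lemma 4, and let $\lambda'>\lambda$. The parameters can be chosen so that, for all large $n$, $R^{\eta-\gamma_\pm}\le\lambda^n$ and Algorithm 1 pays at most $\lambda'^n$. Neither the parameters nor the lower bound on $n$ depends on the attack strategy.*

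The proof is in Appendix B.

### 3.2 The Attack Strategy is Unknown

**Theorem 7.** *In the setting of Theorem 6, one randomized searcher pays at most $2\lambda'^n$ against every attack strategy. It has finitely many possible thresholds and outputs. It draws each of them with fresh randomness, from a law that depends only on the past questions and answers.*

*Proof.* For a history $\mathbf h=(\tau_1,s_1,\dots,\tau_j,s_j)$, let $g_{\mathbf h}(x)$ be $g(x)$ times the product of the conditional probabilities of the answers given $T=x$. Attack strategies correspond to the families $(g_{\mathbf h})$ with $0\le g_{\mathbf h}\le1$, $\int g_\emptyset=1$, and
$$
g_{\mathbf h,\tau,0}+g_{\mathbf h,\tau,1}=g_{\mathbf h},\qquad g_{\mathbf h,\tau,0}\le pg_{\mathbf h}\text{ on }\{x\le\tau\},\qquad g_{\mathbf h,\tau,1}\le qg_{\mathbf h}\text{ on }\{x>\tau\}.
$$
These families form a convex set, which is compact in the product of the weak-* topologies of $L^\infty(\mathcal X)$. A deterministic searcher is a finite tree, so its payment is a continuous affine function on this set.

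The Kneser–Fan minimax theorem [19] allows $\inf$ and $\max$ to be exchanged for a bi-affine function on a product of convex sets, provided that the maximizer's set is compact and the function is continuous on it. Apply this theorem to finite mixtures of deterministic searchers. By Theorem 6, some mixture pays at most $2\lambda'^n$ against all attack strategies.

Finally, as in [20], draw each move from its conditional law under the mixture, given the history. This does not change the payment. ∎

Side information does not help the attacker here. After conditioning on $T$ and the history alone, the flipping probabilities still obey the bounds $p,q$, and the searcher's next move is still drawn independently.

We next remove the restrictions on the target. For $z\in\mathbb R$, let $\bar z$ be the point of $[-R,R]$ nearest to $z$.

> **Algorithm 2 (search for any $z\in\mathbb R$ under an unknown attack strategy).**
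> 1. Draw $\zeta$ uniformly from $[0,1]$, and run the searcher of Theorem 7 on $T=\bar z+\zeta$.
> 2. When it selects $\tau_j$, put $t_j=\tau_j-\zeta$. If $t_j\in[-R,R)$, ask whether $z\le t_j$ and pass on the received answer. Otherwise the true answer is known, and it is passed on.
> 3. Put $\hat z=\hat x-\zeta$. Output $(\tilde z,\tilde S)=(\hat z,\hat S)$ if $|\hat z|\le R/2$, and $(\tilde z,\tilde S)=(0,R)$ otherwise.

**Lemma 8.** *For every $z\in\mathbb R$ and every admissible attack,*
$$\mathbb E\,V(z-\tilde z,\tilde S)=O(\lambda'^n)\,V(z,1).$$
*The implied constant depends only on $\eta$ and $\gamma$.*

*Proof.* By Theorem 7 and (6), $\mathbb E\,V(\bar z-\hat z,\hat S)=O(\lambda'^n)V(\bar z,1)$.

Consider first the event $|\hat z|\le R/2$. If $|z|\le R$, then $z=\bar z$. If $|z|>R$, then $V(z-\hat z,\hat S)\le(3|z|/R)^{\gamma(z)}V(\bar z-\hat z,\hat S)$, and $V(\bar z,1)\le2R^{\gamma(z)}$. Both cases give the required bound.

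On the event $|\hat z|>R/2$, the loss is $V(z,R)$. If $|z|\le R/4$, this is at most $2R^\eta=O(V(z-\hat z,\hat S))$ by (6). If $|z|>R/4$, it is $O(R^{\eta-\gamma(z)}|z|^{\gamma(z)})=O(\lambda^n)V(z,1)$. ∎

## 4 The Stabilizing Controller

Write $x_k=\bar x_k+z_k\mathbf e+v_k$. The part $\bar x_k$ is known to the controller, with $\bar x_0=0$ and $\bar x_{k+1}=A\bar x_k+bu_k$. The scalar $z_k$ is the unknown part of the unstable mode. The vector $v_k$ is the response of the stable modes to $x_0$ and the disturbances, so $\sup_k\mathbb E\|v_k\|^\gamma<\infty$ under A2($\gamma$).

The controller works in blocks of $n+d$ steps. As in zooming quantizers [5, 6], it carries a scale $S\ge1$ from one block to the next, starting with $S=1$.

> **Algorithm 3 (one block, starting at a time $k$ with $\bar x_k=0$).**
> 1. Run Algorithm 2 for the target $z_k/S$. At step $j$, choose $u_{k+j-1}$ so that $c^T\bar x_{k+j}=C-a^jSt_j$, and use $s_{k+j}$ as the received answer.
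> 2. At time $k+n$, add $a^nS\tilde z\,\mathbf e$ to $\bar x$ and subtract $a^nS\tilde z$ from $z$.
> 3. Steer $\bar x$ to $0$ in $d$ steps by a fixed linear rule, and set $S'=\max(1,a^{n+d}S\tilde S)$.

Step 1 is possible because $c^Tb\ne0$, and Step 3 by controllability.

*Proof of Theorems 2 and 3.* Choose $\lambda'>\lambda$ with $a^\eta\lambda'<1$. For $\eta=2$, Lemma 4 gives $\gamma<4$. So A2($\gamma$) holds in both theorems.

Consider one block, and write $z=z_k$ and $z'=z_{k+n+d}$. Then
$$
y_{k+j}-C=a^j(z+\xi_j-St_j)\quad(1\le j\le n),\qquad z'=a^{n+d}(z-S\tilde z)+\xi_0,
$$
where the $\xi_j$ are fixed linear combinations of $v_k$ and the disturbances in the block. Put $\xi=\max_{0\le j\le n}|\xi_j|$. Its $\gamma$-th moment is bounded uniformly over blocks. By (6) and $S'\ge1$,
$$
V(z',S')=O\Big(a^{\eta(n+d)}S^\eta V(z/S-\tilde z,\tilde S)+1+\xi^\gamma\Big), \tag{9}
$$
with a constant independent of $n$.

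Say that a *mismatch* occurs at step $j$ if $s^0_{k+j}\ne I_{[z\le St_j]}$. Compare the actual run with a run that agrees with it before the first mismatch and receives true answers from then on. A mismatch at step $j$ is $\mathcal F_{k+j}$-measurable. Hence the comparison run is a run of Algorithm 2 under an admissible attack. By Lemma 8, given the past at the start of the block, the event of no mismatch contributes $O(\lambda'^n)V(z,S)$ to the expectation of $S^\eta V(z/S-\tilde z,\tilde S)$.

A mismatch implies $|z/S+\zeta-\tau|\le\xi/S$ for one of the finitely many possible thresholds $\tau$. Moreover, $\tilde z$ is bounded and $\tilde S$ takes finitely many values. On the event of a mismatch we therefore have
$$S^\eta V(z/S-\tilde z,\tilde S)\le C_n(S^\eta+\xi^\gamma),$$
where $C_n$ denotes constants that may depend on $n$.

Fix $\varsigma>0$. Since $\zeta$ is uniform, a mismatch with $\xi\le\varsigma S$ has conditional probability at most $C_n\varsigma$. If instead $\xi>\varsigma S$, then $S^\eta\le(\xi/\varsigma)^\eta$. Inserting these bounds in (9) and using $S^\eta\le V(z,S)$ gives
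$$
\mathbb E\,V(z',S')\le\Big(O\big((a^\eta\lambda')^n\big)+C_n\varsigma\Big)\mathbb E\,V(z,S)+C_{n,\varsigma}.
$$
Choose $n$ large and then $\varsigma$ small, so that the coefficient is at most $1/2$. Then $\mathbb E\,V(z,S)$ is bounded over all blocks, uniformly in the attack.

Inside a block, $\|x\|$ is at most $C_n$ times the sum of $|z|$, $S$, $\|v_k\|$ and the norms of the disturbances in the block. Now (6) gives $\sup_k\mathbb E\|x_k\|^\eta<\infty$. ∎

## 5 Numerical Values of the Threshold

The table evaluates the formula for $a^*$. The pairs $(0.1,0.2)$ and $(0.2,0.3)$ are used in the simulations of [1].

| $(p,q)$ | $(0,0)$ | $(0.01,0.01)$ | $(0.3,0)$ | $(0.1,0.1)$ | $(0.1,0.2)$ | $(0.2,0.3)$ |
|---|---|---|---|---|---|---|
| $a^*(p,q)$ | 2 | 1.499 | 1.227 | 1.170 | 1.116 | 1.049 |

For $p=q$ the formula reduces to $a^*=2\big(p^{1/3}+(1-p)^{1/3}\big)^{-3/2}$. Because of the cube root, even rare tampering is costly: a flipping probability of one percent lowers the critical pole from $2$ to about $1.5$.

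## 6 Concluding Remarks

For a known plant with one unstable pole $a>1$, this paper found the critical pole for mean-square stabilization through a tampered binary sensor. An encoder cannot raise it, and an adaptive, fully informed attacker cannot lower it.

The searcher of Theorem 7 is obtained from a minimax argument, and no claim is made about its computational cost. The case $a=a^*$, the moments not covered by Theorems 2 and 3, plants with several unstable poles, and plants with unknown parameters are not treated here.

## Appendix A. Proof of Lemma 4

The statement is symmetric in the two sides, so assume $\pi\le1/2$. In this appendix, expectations are taken under $Q$. Define
$$
u=1+Y=\big(W_-/(\lambda Q)\big)^\beta,\qquad v=1+X=\big(W_+/(\lambda Q)\big)^\beta .
$$
Then $\pi u+(1-\pi)v=1$, so $Y=-tX$ with $t=(1-\pi)/\pi$. By (4), $\mathbb EX=0$. Also $\mathbb Eu^{1+\eta}=\mathbb Ev^{1+\eta}=e^{E_0}$.

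Since $x-\log(1+x)=\int_0^1x^2\omega(1+\omega x)^{-1}d\omega$, we have $D_\pm=E_0+F_\pm$, where
$$
F_+=(1+\eta)\,\mathbb E\int_0^1\frac{X^2\omega\,d\omega}{1+\omega X}>0,\qquad F_-=(1+\eta)\,\mathbb E\int_0^1\frac{Y^2\omega\,d\omega}{1+\omega Y}>0. \tag{10}
$$
If $F_-F_+\ge E_0^2$, then $E_0/D_-+E_0/D_+\le1$, and (E1) can be met with $e_2=0$.

**The case $pq=0$.** One of $F_\pm$ is infinite, so this criterion holds.

**The case $\eta\le1$.** Jensen's inequality for the law $vQ$ gives $E_0\le\eta\log\mathbb Ev^2\le\eta\,\mathbb EX^2$. The identity $\pi(1+\omega Y)+(1-\pi)(1+\omega X)=1$ gives $(1+\omega X)(1+\omega Y)\le1/(4\pi(1-\pi))$. By (10) and the Cauchy–Schwarz inequality,
$$
\sqrt{F_-F_+}\ge(1+\eta)\,t\sqrt{\pi(1-\pi)}\;\mathbb EX^2\ge\tfrac{1+\eta}2\,\mathbb EX^2\ge E_0 .
$$

**The case $\eta=2$, for all $p,q$.** Write $\pi=\frac12-\varepsilon$, $\kappa=\mathbb EX^3/\mathbb EX^2$ and $\kappa'=-\mathbb EY^3/\mathbb EY^2=t\kappa$. Then
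$$
E_0\le e^{E_0}-1=(3+\kappa)\mathbb EX^2=(3-\kappa')\mathbb EY^2. \tag{11}
$$
Solving the last equality gives
$$
\kappa=\frac{12\varepsilon(1-2\varepsilon)}{1+12\varepsilon^2},\qquad\kappa'=\frac{12\varepsilon(1+2\varepsilon)}{1+12\varepsilon^2}.
$$
Since $Y\ge-1$, we have $\kappa'\le1$. Hence $\varepsilon\le1/12$ and $9\varepsilon\le\kappa\le12\varepsilon$. Moreover $\kappa\le3/4$. For $\varepsilon\le1/14$ this follows from $\kappa\le12\varepsilon(1-2\varepsilon)$, and for $\varepsilon\ge1/14$ from $\kappa\le1/t$.

Put $\mu=(1+2\kappa/3)(1+\kappa/3)\in[1,15/8]$, and choose
$$
e_1=\frac1{1+2\mu},\qquad e_2=\frac{3\mu}{(1+2\mu)(2+\mu)},\qquad e_3=\frac\mu{2+\mu}.
$$
Then $\sigma_+=2\mu/(1+2\mu)$ and $\sigma_-=2/(2+\mu)$ both exceed $1/2>\beta$. The inequality $e_1e_3\ge e_2^2$ reduces to $(\mu-1)^2\ge0$.

Apply Jensen's inequality in (10), with weights proportional to $X^2\omega$ and $Y^2\omega$, and use (11). This gives
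$$
F_+\ge\frac{3\,\mathbb EX^2}{2(1+2\kappa/3)}\ge\frac{E_0}{2\mu},\qquad F_-\ge\frac{E_0}{2(1-2\kappa'/3)(1-\kappa'/3)}\ge\frac{\mu E_0}2,
$$
where the last step uses $\kappa'\ge\kappa$. This proves (E1).

For (E2), we need $\mathbb E\,u^{3(1-\sigma)}v^{3\sigma}\le1$ at $\sigma=e_3$ and at $\sigma=\sigma_+$.

Take $\sigma=e_3$. From $1+9\varepsilon\le\mu<2$ we get $(1+2\varepsilon)/3\le e_3<1/2$. Hence $3(1-e_3)=2\pi+\omega$ for some $\omega\in[0,1]$. By the inequality of weighted means,
$$
u^{3(1-e_3)}v^{3e_3}=(u^\pi v^{1-\pi})^2u^\omega v^{1-\omega}\le\omega u+(1-\omega)v,
$$
and the right side has mean $1$.

Take $\sigma=\sigma_+$. Since $3e_1\le1$,
$$u^{3e_1}v^{3\sigma_+}\le3e_1uv^2+(1-3e_1)v^3 .$$
Since $t\ge1+4\varepsilon\ge1+\kappa/3$,
$$
1-\mathbb Euv^2=(2t-1+t\kappa)\mathbb EX^2\ge(1+5\kappa/3)\mathbb EX^2 .
$$
By (11), it suffices to show $3+5\kappa\ge2(\mu-1)(3+\kappa)$. This is the inequality $\kappa+\frac{10}3\kappa^2+\frac49\kappa^3\le3$, which holds for $\kappa\le3/4$. ∎

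## Appendix B. Proof of Theorem 6

Write $X\lesssim Y$ if $X\le h^{O(1)}Y$. This absorbs powers of $n$. All estimates hold for large $n$, uniformly in $f$ and the history. Mirror statements are left implicit. We repeatedly use that every functional is at most $U$.

**Lemma 9.** *(a) If $x$ is an endpoint of a cell of scale $\ell$, then*
$$\ell^\eta\phi\big(f([-2R,x]),f([x,2R])\big)\lesssim\Gamma_\ell U .$$

*(b) In the definition of a bridge, let $N$ be marked, but allow $I$ and $J$ to be unmarked. If $Y=[K]>[N]$ for a cell $K$, then $B\le M^{-\eta\nu}\Gamma_LU$. Otherwise $B\le\phi([I],[J])^\nu(\Gamma_LU)^{1-\nu}$.*

*(c) A functional created by a step has value at most $(1+\delta)U/h$, where $U$ is the potential before that step.*

*(d) Initially $U=O(M^\eta)$.*

*Proof.* (a) Split each side into at most $n+1$ marked cells and the union of its unmarked cells. Since $\phi$ is monotone and homogeneous, it suffices to take one part from each side. Two marked cells give a pair. By (7), a marked cell $I$ and an unmarked part to its right give at most $[I]^{e_1}\langle I^+\rangle^{\sigma_+}\le hU$. Two unmarked parts give at most $\langle\mathcal X\rangle\le U$.

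(b) Since $f(I),f(J)\le f(N)$, we always have $B\le(\ell/L)^{\eta\nu}[N]^{\sigma_-}Y^{e_3}$. If $Y=[K]>[N]$, then $[N]^{\sigma_-}Y^{e_3}=\phi([N],[K])\le\Gamma_LU$.

Otherwise $[N]^{e_1}Y^{\sigma_+}\le\Gamma_LU$, by a pair or a triple. Put $\chi=\max(1,f(J)/f(I))$. Then $[I]^{e_1}[J]^{\sigma_+}=\phi([I],[J])\chi^{e_2}$ and $L^\eta f(I)\le[N]/\chi$. The total exponent of $\chi$ in the resulting bound for $B$ is $e_2\nu-e_1(1-\nu)$, which is at most $0$ by (E1).

(c) A step marks at most one new cell at each scale, and increases $f$ by a factor of at most $1+\delta$. So it suffices to prove the bound $U/h$ with the old $f$.

- In a new triple, empty the slot of the new cell. By (7), no factor decreases, and the constant grows by $h$. The result is an old triple.
- For a new pair, (7) gives $\phi([I],[J])\le hU$ as in (a), and $h\ll\Gamma_\ell$.
- In a new bridge, if the outer cell is new, replace it by $\langle N^+\rangle$. This does not decrease $B$, and it multiplies the constant by $h$. If $I$ and $J$ are old, the result is an old bridge. If one of them is new, then $\phi([I],[J])\le hU$, so $B\le\Gamma_LU$ by (b), and $\Gamma_L\ll H_\ell$.

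(d) Only the central cells are marked. So there are $O(1)$ atoms and $O(1)$ functionals, all of them triples with at most one cell. We have $f(\mathcal X)\le2$ and $f(\{\pm x>t\})\le2t^{-\gamma_\pm}$. Hence $\langle\mathcal X\rangle=O(M^\eta)$, and the central cell $I$ of scale $\ell$ satisfies
$$
[I]\le2\ell^\eta,\qquad\langle I^\pm\rangle=O(M^\eta)\min(1,\ell^{\eta-\gamma_\pm}).
$$
This settles $\ell\le1$. For $\ell>1$, the power of $\ell$ in the triple is $0$ if $I$ is in slot 1 or 3. It is at most $0$, by (5), if $I$ is in slot 2. ∎

The next lemma treats the exceptional move in Step 2 of Algorithm 1.

**Lemma 10.** *Let $e_2>0$. Let $I<J$ be an active pair with light cell $J$, and let $\tau$ be the left endpoint of $J$. In every active functional, slot 1 has left share $1-o(1)$ at $\tau$, and each cell has left share $0$ or $1-o(1)$.*

*Proof.* Let $\ell$ be the scale of the pair. Write $\Gamma=\Gamma_\ell$, and normalize $U=1$. Call a quantity *small* if it is at most $\Gamma^{-t}$, and *tiny* if it is at most $M^{-t}$, for some fixed $t>0$. Tiny quantities are small, and small functionals are inactive.

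*Step 1: the scale $\ell$.* Since the pair is active,
$$
\Gamma/h\le[I]^{e_1}[J]^{\sigma_+}\le\Gamma,\qquad\text{and so}\qquad[J]\le\Gamma\lesssim[I]. \tag{12}
$$
The triple $(I,I^+,I^+)$ shows that $\langle I^+\rangle$ is small. Next compare (12) with the triples that contain both $I$ and $J$. For marked cells $K$ of scale $\ell$ and right neighbours $Y$ of $J$, this gives
$$
[K]\lesssim[I]/\Gamma\quad(K<I),\qquad[K]\lesssim[J]/\Gamma\quad(I<K<J),\qquad Y\lesssim[J]\,\Gamma^{-1/e_3}.
$$
Together with (7), these bounds imply
$$
f(\mathcal X\setminus(I\cup J))=o(f(I)),\qquad f(J^+)=o(f(J)). \tag{13}
$$
They also show that every right neighbour $Y$ of $J$ is small. So is $[J]^{e_1}Y^{\sigma_+}$, which is $\lesssim\Gamma^{-e_2/e_3}$.

*Step 2: the other scales.* By (12) and (13), a finer cell $K$ to the right of $\tau$ has $[K]\le2M^{-\eta}\Gamma$, which is tiny.

Call a cell $N\supset J$ of scale $L>\ell$ an *ancestor*. Only ancestors can have $\tau$ in their interior. Every ancestor contains $I$. Otherwise it would form a pair with the cell of scale $L$ containing $I$, and the value of $\phi$ on that pair would be at least $M^\eta>\Gamma_L$.

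Hence $[N]\ge M^\eta$, and by (13), $N$ is the heaviest cell of its scale. For any other marked cell $K$ of scale $L$, the pair formed by $N$ and $K$ shows that $[K]$ is tiny.

*Step 3: functionals without an ancestor.* Their cells have share $0$ or $1$. If $\langle\mathcal X\rangle$ is active, its share is $1-o(1)$, because $\langle I^+\rangle$ is small.

Let $P$ be any other such functional whose slot 1 does not lie to the left of $\tau$. Then all its cells lie to the right of $\tau$, and if $J$ is one of them, it occupies slot 1. We show that $P$ is small.

- If $P$ is a triple or pair containing $J$, then $P\le[J]^{e_1}Y^{\sigma_+}$ for a right neighbour $Y$ of $J$.
- If $P$ is any other triple or pair, its cell factors are small and its gap factors are at most $\langle\mathcal X\rangle\le1$.
- If $P$ is a bridge, the value of $\phi$ on its inner cells is small when they have scale $\ell$, and tiny otherwise. Lemma 9(b) shows that $P$ is small, since $\Gamma_L\ll\Gamma$ for $L>\ell$.

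*Step 4: functionals with an ancestor $N$.* Suppose first that $f(J)<f(I)/h$. By (13), $N$ has left share $1-o(1)$. Slot 1 holds $N$ or lies to its left, and the other cells are disjoint from $N$. So the conclusion holds.

Suppose now that $f(J)\ge f(I)/h$. We show that every functional containing $N$ is small. By (13), $f(N)\lesssim f(J)\le f(I)$. The bridges with inner cells $I,J$ satisfy $B\lesssim H_\ell$, and $H_\ell\ll\Gamma$. With (12), this shows that
$$
[N]^{e_1}Y^{\sigma_+}\quad\text{and}\quad Y'^{\,\sigma_-}[N]^{e_3}\quad\text{are small} \tag{14}
$$
for all right neighbours $Y$ and left neighbours $Y'$ of $N$.

This covers the pairs containing $N$, and the triples with $N$ in slot 1 or 3. A triple with $N$ in slot 2 is at most
$$
\big(Y'^{\,\sigma_-}[N]^{e_3}\big)^{e_1/\sigma_-}\big([N]^{e_1}Y^{\sigma_+}\big)^{e_3/\sigma_+}[N]^{1-e_1/\sigma_--e_3/\sigma_+},
$$
which is small by (14), (5) and $[N]\ge1$.

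A bridge with $N$ as an inner cell is small by (14) and Lemma 9(b). A bridge with $N$ as its outer cell is tiny by the first case of Lemma 9(b), since $N$ is the heaviest cell of its scale. ∎

**Lemma 11.** *Given $\epsilon$, one can choose $\delta$ and $\theta$ so that, for large $n$, every step of Algorithm 1 satisfies*
$$U'(0)+U'(1)\le e^{2\epsilon}\lambda U .$$
*Here $U'(s)$ is the potential after the answer $s$.*

*Proof.* Let $r_P(s)$ be the product of the multipliers (8) of the slots of $P$, raised to the powers $e_i$. The new value of $P$ is at most $Pr_P(s)$. For a pair, this holds with the old light cell kept in slot 2.

All multipliers lie in $[\delta,1+\delta]$. Since $n^3h^{-\theta}\to0$, the inactive functionals contribute $o(U^\theta)$ to $U'(s)^\theta$. By Lemma 9(c), so do the new ones. Let $\rho=\prod_jr_j^{\omega_j}$, taken over the factors of active functionals with the weights used by the algorithm. Hoeffding's lemma gives
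$$
\frac{U'(s)}U\le(1+o(1))\exp\Big(\frac\theta8\log^2\frac{1+\delta}\delta\Big)\rho(s).
$$
Since $\theta$ is chosen after $\delta$, it suffices to show that, for small $\delta$,
$$
\rho(0)+\rho(1)\le e^\epsilon\lambda+o(1). \tag{15}
$$

*Case 1: the threshold is $\tau^*$.* By Lemma 5(b), it suffices to show that $\sum_ie_i\mathsf d(r_i^*)\le-E_0+\epsilon$ for each active functional. We use Lemma 5(c).

If $\tau^*$ is interior to none of its cells, every factor can be regarded as having $\varrho=\beta$, and the claim follows.

Otherwise $\tau^*$ is interior to one cell. Since we are not in the exceptional case, that cell occupies at most one slot of positive exponent. The earlier slots have $\alpha=1$ and the later ones have $\alpha=0$. According as the cell is in slot 1, 2 or 3, the upper limit of the sum as $\delta\to0$ is at most
$$
-\sigma_+D_+,\qquad-(e_1D_-+e_3D_+),\qquad\text{or}\qquad-\sigma_-D_- .
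$$
Each of these is at most $-E_0$, by (E1) and (5).

*Case 2: the threshold was moved.* By symmetry, assume that it is the point $\tau<\tau^*$ of Lemma 10. At $\tau$, the odds of $\rho^*$ are at most those of $Q$.

Round the shares $1-o(1)$ of Lemma 10 up to $1$. This changes all $r_j$ and $r_j^*$ by factors $1+o(1)$. Every factor can now be regarded as having $\varrho=\beta$. The factors in slot 1 have total weight $e_1$ and share $1$. The others have total weight $\sigma_+$ and shares $\alpha_j$, with weighted mean $\bar\alpha$.

Move these shares along a path with two legs. On the first leg, they are $(1-t)\alpha_j+t\bar\alpha$ for $0\le t\le1$. On the second, their common value rises from $\bar\alpha$ to $1$. At the end of the path, the odds of $\rho^*$ exceed those of $Q$. So at some point of the path the odds agree up to a factor $1+o(1)$. At that point, by Lemma 5(b,c), the bound (15) holds for every choice of the vectors $w_\pm$.

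Suppose that this point is on the first leg. Let $\overline{r^\beta}$ be the weighted mean of the $r_j^\beta$ outside slot 1, and replace each of them by $(1-t)r_j^\beta+t\overline{r^\beta}$. By concavity of the logarithm, this does not decrease $\rho(s)$. By concavity of $w\mapsto w^\beta$, each new multiplier is dominated by one of the form (8) with the moved share. So (15) holds.

Suppose that the point is on the second leg, at the common share $\alpha^*\ge\bar\alpha$. Define
$$
\Phi(\alpha)=\max\sum_sw(s)^{e_1}\big(\alpha w_-(s)^\beta+(1-\alpha)w_+(s)^\beta\big)^{\sigma_+/\beta},
$$
where the maximum is over $w,w_-\in\mathcal W_-$ and $w_+\in\mathcal W_+$. The same averaging gives $\rho(0)+\rho(1)\le\Phi(\bar\alpha)+o(1)$.

The function $\Phi$ is convex because $\sigma_+\ge\beta$, and $\Phi(\alpha^*)\le e^\epsilon\lambda+o(1)$. At $\delta=0$, the sum $\sum_sw^{e_1}w_+^{\sigma_+}$ is nonincreasing as $w$ and $w_+$ move apart. So (E2) gives $\Phi(0)\le e^\epsilon\lambda$ for small $\delta$. Since $0\le\bar\alpha\le\alpha^*$, (15) follows. ∎

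*Proof of Theorem 6.* Consider the state after $n$ steps. For each scale $\ell$, apply Lemma 9(a) at a cell endpoint in $[\hat x,\hat x+\ell]$. At least half of the mass lies to its left, so
$$
\ell^\eta f(\mathcal X)^{e_1}f(\{x>\hat x+\ell\})^{\sigma_+}\le MU\le f(\mathcal X)\hat S^\eta .
$$
That is, $f(\{x>\hat x+\ell\})\le f(\mathcal X)(\hat S/\ell)^{\gamma_+}$. The mirror bound holds on the left.

Sum over the shells $\ell<|x-\hat x|\le M\ell$, and use $\hat S\ge M^{-m}$ for the remaining points. This gives
$$
\int f(x)V(x-\hat x,\hat S)\,dx=O(M^\gamma)f(\mathcal X)\hat S^\eta=O(M^\gamma)\big(MU+M^{-m\eta}f(\mathcal X)\big).
$$

For each answer sequence, $f$ dominates the joint density of $T$ and that sequence, divided by $V(\cdot,1)$. So the payment is at most the sum of these integrals over all answer sequences. By Lemmas 9(d) and 11, the potentials sum to $O(M^\eta)(e^{2\epsilon}\lambda)^n$. The masses $f(\mathcal X)$ sum to at most $2(1+2\delta)^n$. The payment is therefore
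$$
O(M^{\gamma+\eta+1})(e^{2\epsilon}\lambda)^n+O(M^{\gamma-m\eta})(1+2\delta)^n .
$$

Choose $\epsilon$ with $e^{(\gamma+\eta+3)\epsilon}\lambda<\lambda'$, and then $\delta$ and $\theta$ as in Lemma 11. Finally, take $m$ so large that the second term is $o(\lambda^n)$ and $R^{\eta-\gamma_\pm}\le\lambda^n$ for large $n$. ∎
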